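# From Erlang timers to vernier clocks: optimal clock-limited information capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receptor whose bound time is normalized by a noisy molecular clock transmits limited information about concentration. Among Markov clocks with $m$ states the Erlang chain has the least variance, which suggests that it also transmits the most. We show that this fails, for large $m$, as soon as there are two receptors. Consider $N$ independent two-state receptors with unbinding rate $k_-$, integration time $T\ge 1/k_-$, and a fixed concentration range bounded away from zero and infinity. Each has its own independent $m$-state clock, and the clocks may differ. The largest Shannon capacity over all clock networks is $\log_2\min\{\sqrt{k_-T},\,m^{1-2^{-N}}\}$ bits, up to an additive error bounded independently of $m$ and $T$. Erlang clocks give $\sqrt m$ in place of $m^{1-2^{-N}}$, and acyclic or reversible clocks do no better. A vernier of driven rings reaches the optimum within this error. The matching upper bound rests on a new inequality: every absorption-time density on $m$ states satisfies $t^2|f'(t)|\le 8m$.

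---

Berg and Purcell showed that averaging receptor occupancy over time reduces the error of a concentration measurement [1,2]. Forming the average requires a clock. Komorowski recently made that clock explicit, dividing the bound time by a noisy internal estimate of the integration window [3]. For an Erlang timer, a chain of $m$ equal irreversible steps, the asymptotic capacity then reaches a plateau at long times. The plateau rises by half a bit when $m$ doubles.

If $m$ is the resource, how should the $m$ states be wired? The formulas of Ref. [3] depend on the clock only through its relative variance. Aldous and Shepp proved that this variance is at least $1/m$ in every network, with equality for the Erlang chain [4]. The matter might therefore seem settled. However, a clock with a broad distribution can still have sharp fine structure, and a second receptor can make that structure readable.

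Here we optimize the Shannon capacity over all clock networks, up to a bounded additive error for each $N$. In the clock-limited regime one receptor resolves of order $m^{1/2}$ concentration levels, two resolve $m^{3/4}$, and three resolve $m^{7/8}$. Any fixed number of Erlang clocks resolves only of order $m^{1/2}$.

The construction uses two known ideas. A driven ring of $m$ states stays coherent for of order $m$ turns [5,6], and nested periodic codes refine an estimate one module at a time [7]. Robu *et al.* studied the time information in collections of small discrete-time clocks and found a division into oscillating and decaying clocks [8]. Existing general limits concern variances [4], time estimation from observed jumps [9], or the number of sharp oscillatory modes [10]. Our main task is an upper bound on information that holds for every topology and every choice of rates.

We use the model of Ref. [3]. Each of $N$ independent, stationary receptors switches according to

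$$U\underset{k_-}{\overset{k_+c}{\rightleftharpoons}}B,\qquad p(c)=\frac{c}{c+K_d},\qquad K_d=\frac{k_-}{k_+}, \tag{1}$$

with $c\in[c_{\min},c_{\max}]$ and $0<c_{\min}<c_{\max}<\infty$. Receptor $j$ is bound for a time $T_{B,j}$ during a window $T$ and reports

$$Y_j=\frac{T_{B,j}}{T_{v,j}}=\frac{X_j}{\tau_j},\qquad X_j=\frac{T_{B,j}}{T},\qquad \tau_j=\frac{T_{v,j}}{T}. \tag{2}$$

An *$m$-state clock* is the absorption time $\tau$ of a continuous-time Markov chain with at most $m$ transient states, started from any law on those states. Its rates are constant and independent of $c$, and we scale them so that $\langle\tau\rangle=1$. The clocks are independent of one another and of the receptors. By $T=\infty$ we mean the channel with $X_j=p(c)$.

Let $C_N=\sup I(c;Y_1,\dots,Y_N)$ be the Shannon capacity, with the supremum over input laws. Let $C_N^{\rm opt}$ be its supremum over all choices of $N$ clocks with $m$ states each. Put $L=\ln[p(c_{\max})/p(c_{\min})]$. Throughout, $A$ denotes a constant that depends only on $c_{\min}/K_d$ and $c_{\max}/K_d$ and may change between occurrences.

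**Theorem 1.** *For all $m,N\ge1$ and $1\le k_-T\le\infty$,*

$$-A\;\le\;C_N^{\rm opt}-\log_2\min\left\{\sqrt{k_-T},\;m^{1-2^{-N}}\right\}\;\le\;AN. \tag{3}$$

*For $T=\infty$ the upper bound improves to*

$$C_N^{\rm opt}\le(1-2^{-N})\log_2m+2\log_2N+\log_2(1+L)+15. \tag{4}$$

To see where the exponent comes from, close the Erlang chain into a ring that stops with probability $1/K$ after each lap. For $1\ll K\ll m$, the density of $\tau$ is a comb with spacing $1/K$ and teeth of width about $(mK)^{-1/2}$. Its relative variance is close to one, because the number of laps is unknown.

Suppose other receptors have already located $p(c)$ to within $\delta$. A ring with $K\approx1/\delta$ then has an identifiable lap number, and its readout improves the resolution:

$$\delta\;\longmapsto\;\sqrt{\delta/m}. \tag{5}$$

Starting from $\delta=1$, $N$ such steps give $\delta=m^{-(1-2^{-N})}$. Supplementary Sec. S3 makes this rigorous, including the cost of misidentified laps.

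The following inequality prevents any other network from doing better (Supplementary Sec. S1).

**Theorem 2.** *The density $f$ of every $m$-state clock satisfies*

$$t^2|f'(t)|\le 8m\qquad(t>0). \tag{6}$$

The Erlang density shows that the order $m$ is sharp. The closest earlier estimates we know are the steepest-increase property $tf'\le(m-1)f$ of O'Cinneide and Yao [11,12] and the height bound $tf\le m$, proved in discrete time by Norris, Peres and Zhai [13]. Together they give $t^2f'\le m^2$. Even a height bound of order $\sqrt m$, which Ref. [13] proves for reversible chains, would give only $m^{3/2}$ by this route.

Equation (6) says that a peak of height $G$ near $t=1$ has width at least of order $G/m$. A clock with very narrow teeth must therefore have many of them. Supplementary Sec. S2 turns this tradeoff into Eq. (4), and Sec. S4.1 restores receptor noise.

We draw three further conclusions.

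*(1) Each receptor halves the gap in the exponent.* The lower bound in Eq. (3) is uniform in $N$. When $k_-T\ge m^2$, about $\log_2\log_2m$ receptors therefore suffice to transmit $\log_2m-A$ bits.

*(2) Acyclic and reversible clocks gain nothing.* Call a clock reversible if its chain is irreducible and obeys detailed balance on the transient states. Supplementary Sec. S4.2 deduces the following from Theorem 1 and known representations of absorption times.

**Theorem 3.** *If each clock is acyclic or reversible, then $C_N$ is at most the capacity $C_N^{\rm Erl}$ obtained with $m$-step Erlang clocks. For $1\le k_-T\le\infty$,*

$$-A\le C_N^{\rm Erl}-\tfrac12\log_2\min\{k_-T,m\}\le AN. \tag{7}$$

*(3) Identical clocks also gain from cycles.* For many identical receptors, Ref. [3] uses the asymptotic capacity $C_A^*=\log_2[(2\pi e)^{-1/2}\int\sqrt{\mathcal I(c)}\,dc]$, where $\mathcal I(c)$ is the Fisher information of one readout [14]. At $T=\infty$ this is exactly

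$$C_A^*=\log_2\left(L\sqrt{\frac{\mathcal I_\tau}{2\pi e}}\right),\qquad \mathcal I_\tau=\left\langle\left(1+\frac{\tau f'(\tau)}{f(\tau)}\right)^2\right\rangle. \tag{8}$$

The Erlang clock has $\mathcal I_\tau=m$, which recovers the plateau of Ref. [3].

**Theorem 4.** *Let $T=\infty$ and require all clocks to have the same law. For $N=2$ the optimal capacity is within $A$ of $\frac23\log_2m$. Moreover, the supremum of $\mathcal I_\tau$ over $m$-state clocks lies between two positive universal multiples of $m^2$, so that*

$$\sup C_A^*=\log_2(Lm)+O(1). \tag{9}$$

The optimal plateau thus grows at one bit per doubling of $m$, twice the Erlang rate (Supplementary Sec. S5).

These results count states and leave other resources free. A ring executes $mK$ reactions on average, so its advantage is paid for in turnover, and we do not constrain dissipation. The readouts must also be kept separately and decoded jointly. Our constants are not optimized, and we make no claim about very small networks or about any particular organism. The optimal exponent for identical clocks at fixed $N\ge3$ remains open.

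Within this model, the variance of a clock does not determine its value for sensing. For one receptor the least variable clock is optimal to within a constant number of bits. For two or more it loses an amount that grows without bound with the number of states.

---

# Supplemental Material

This supplement proves Theorems 1–4. Information is measured in nats. We write $n=k_-T$, $p=p(c)\in[p_{\min},p_{\max}]$, and $Y=(Y_1,\dots,Y_N)$. A clock density is smooth and strictly positive on $(0,\infty)$, and it decays exponentially together with its derivatives.

We use three standard facts [15].

- For any reference law $\nu$, $I(c;Y)\le\sup_cD(P_{Y|c}\|\nu)$.
- A real variable with mean absolute value at most $\varepsilon$ has differential entropy at most $\ln(2e\varepsilon)$.
- An integer variable with mean absolute value at most $\varepsilon$ has entropy at most $(1+\varepsilon)\ln(1+\varepsilon)-\varepsilon\ln\varepsilon+\min(1,\varepsilon)\ln2$, and hence at most $A\sqrt\varepsilon$.

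## S1. The slope of an absorption-time density

The normalization $\langle\tau\rangle=1$ plays no role in this section.

### S1.1 An inequality for arbitrary master equations

Let $Q$ generate a Markov chain on $d$ states, with $Q_{il}$ the rate from $i$ to $l$. Let $P(t)=e^{tQ}$, and let $\rho(t)=\rho(0)P(t)$ be a probability vector. Define

$$B_j(t)=\sum_i\int_0^tP_{ij}(s)\,ds.$$

We prove that

$$t^2|\dot\rho_j(t)|\le8B_j(t)\qquad\text{for all }j\text{ and }t>0. \tag{S1}$$

Ordering states by a backward solution is in the spirit of Ref. [4]. Bounding net flow by total flow is also the starting point of Ref. [10]. We combine these through a pair functional suggested by Glimm's interaction potential [16].

Fix a horizon $t_0$ and put

$$R=\sup_{0<s\le t_0}\;\max_j\frac{s^2|\dot\rho_j(s)|}{B_j(s)}.$$

This is finite because $B_j(s)\ge s\,e^{Q_{jj}t_0}$. Fix $t\le t_0$ and a strictly positive column vector $\phi$. For $0\le s\le t$ set $h(s)=P(t-s)\phi>0$. Then

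$$\dot h=-Qh,\qquad\dot\rho=\rho Q,\qquad\dot B=BQ+(1,\dots,1).$$

It follows that $a=\dot\rho(s)\cdot h(s)=\dot\rho(t)\cdot\phi$ is independent of $s$. It also follows that $\mathcal H(s)=B(s)\cdot h(s)$ satisfies

$$\mathcal H(0)=0,\qquad\dot{\mathcal H}=\sum_ih_i. \tag{S2}$$

For $x,y>0$ define

$$\Theta(x,y)=\begin{cases}y-x-x\ln(y/x),&x\le y,\\0,&x\ge y.\end{cases}$$

This function is $C^1$, with $\partial_x\Theta=-(\ln(y/x))_+$ and $\partial_y\Theta=(1-x/y)_+$. It is therefore convex in each variable, and $0\le\Theta\le y$. The pair functional

$$\mathcal G(s)=\sum_{i,j}\rho_i(s)B_j(s)\,\Theta(h_i(s),h_j(s))$$

satisfies $\mathcal G(0)=0$ and $\mathcal G\le\mathcal H$. Abbreviate $\Theta_{ij}=\Theta(h_i,h_j)$. Differentiation gives

$$\begin{aligned}
\dot{\mathcal G}={}&\sum_{i,j}\rho_iB_j\sum_{l\ne i}Q_{il}\left[\Theta_{lj}-\Theta_{ij}-(h_l-h_i)(\partial_x\Theta)_{ij}\right]\\
&+\sum_{i,j}\rho_iB_j\sum_{l\ne j}Q_{jl}\left[\Theta_{il}-\Theta_{ij}-(h_l-h_j)(\partial_y\Theta)_{ij}\right]+\sum_{i,j}\rho_i\Theta_{ij}.
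\end{aligned}$$

The second line is nonnegative. Taylor's formula with integral remainder, applied to the first line, yields

$$\dot{\mathcal G}\ge\sum_{i\ne l}\rho_iQ_{il}\int_{\min(h_i,h_l)}^{\max(h_i,h_l)}\frac{|h_l-x|}{x}\sum_{j:\,h_j>x}B_j\;dx. \tag{S3}$$

At a fixed time $s>0$, label the states so that $h_1\ge\dots\ge h_d$. For $1\le k<d$ let

$$\delta_k=h_k-h_{k+1},\qquad V_k=\sum_{j\le k}B_j,\qquad J_k=\sum_{j\le k}\dot\rho_j,\qquad F_k=\sum_{i\le k<l}(\rho_iQ_{il}+\rho_lQ_{li}).$$

Thus $J_k$ is the net flow across the $k$th cut and $F_k$ is the total flow. For each transition across this cut, the interval $(h_{k+1},h_k)$ contributes at least $V_k\delta_k^2/(2h_k)$ to the integral in Eq. (S3). Hence

$$\dot{\mathcal G}\ge\frac12\sum_k\frac{F_kV_k\delta_k^2}{h_k}.$$

We have both $|J_k|\le F_k$ and $|J_k|\le RV_k/s^2$. Summation by parts gives $a=\sum_kJ_k\delta_k$. By Cauchy–Schwarz and Eq. (S2),

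$$a^2\le\Big(\sum_kh_k\Big)\sum_k\frac{J_k^2\delta_k^2}{h_k}\le\frac{2R}{s^2}\,\dot{\mathcal H}\,\dot{\mathcal G}.$$

Take square roots, multiply by $s$, and integrate over $(0,t)$. A second use of Cauchy–Schwarz gives

$$\frac{t^2}{2}|\dot\rho(t)\cdot\phi|\le\sqrt{2R\,\mathcal H(t)\,\mathcal G(t)}\le\sqrt{2R}\;B(t)\cdot\phi.$$

Let $\phi$ tend to the indicator of state $j$, and take the supremum over $j$ and $t\le t_0$. We obtain $R\le2\sqrt{2R}$, so $R\le8$. Since $t_0$ was arbitrary, Eq. (S1) follows.

### S1.2 Proof of Theorem 2

Let $\partial$ be the absorbing state, and let all sums run over transient states. Since $f(t)=\sum_j\rho_j(t)Q_{j\partial}$, Eq. (S1) gives

$$t^2|f'(t)|\le8\sum_jB_j(t)Q_{j\partial}=8\sum_i\Pr(\tau\le t\mid\text{start at }i)\le8m.$$

This proves Theorem 2.

We will also need the second derivative. Let $f_j$ be the absorption density from state $j$, so that $f''(t)=\sum_j\dot\rho_j(t/2)f_j'(t/2)$. Because $\sum_jB_j(s)\le ms$, Eq. (S1) implies $\sum_j|\dot\rho_j(s)|\le8m/s$. Therefore

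$$|f''(t)|\le\frac{16m}{t}\cdot\frac{32m}{t^2}=\frac{512m^2}{t^3}. \tag{S4}$$

### S1.3 Localization in time

A clock may spread its probability over many decades, so we need bounds proportional to the probability near time $t$. For $s>0$ define

$$\psi_s(t)=e^{-t/s}f(t),\qquad\zeta(s)=\int_s^\infty\psi_s(t)\,dt.$$

The function $u\mapsto\psi_s(s+u)/\zeta(s)$ is again the density of an $m$-state clock. To see this, let $w_i$ be the mean of $e^{-\tau/s}$ from state $i$, with $w_\partial=1$. Then $(Qw)_i=w_i/s$ on transient states. The chain with jump rates $Q_{il}w_l/w_i$ therefore has transient transition probabilities $e^{-u/s}P_{il}(u)w_l/w_i$. Started from the law proportional to $\rho_i(s)w_i$ on transient states, it has the stated absorption density.

Equations (6) and (S4) now give, for $t>s$,

$$|\psi_s'(t)|\le\frac{8m\,\zeta(s)}{(t-s)^2},\qquad|\psi_s''(t)|\le\frac{512m^2\zeta(s)}{(t-s)^3}. \tag{S5}$$

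Let $g(z)=e^zf(e^z)$ be the density of $Z=\ln\tau$, and define its envelope

$$b(z)=\tfrac12\left\langle e^{-|z-Z|}\right\rangle.$$

The envelope is a probability density, and $b(z+u)\le e^{|u|}b(z)$.

Take $t=e^z$ and $s=t/2$ in Eq. (S5). For $x\ge1/2$ we have $e^{-2x}\le(2/e)\min(x,1/x)$, so $\zeta(t/2)\le(4/e)\,b(z)$. Consequently

$$|g'(z)-3g(z)|=|t^2f'(t)-2tf(t)|\le32e^2m\,\zeta(t/2)\le\kappa\,b(z),\qquad\kappa:=350m.$$

For $u\ge0$, the derivative of $e^{-3u}g(z+u)$ is thus at least $-\kappa b(z)$. It follows that

$$g(z+u)\ge g(z)-\kappa\,b(z)\,u\qquad(u\ge0). \tag{S6}$$

Integrating Eq. (S6) against $e^{-u}du$ gives $2b\ge g-\kappa b$, and hence

$$g\le2\kappa\,b. \tag{S7}$$

## S2. From the slope bound to the capacity bound

Throughout this section $T=\infty$. Clock $j$ has logarithm $Z_j$, with density $g_j$ and envelope $b_j$.

### S2.1 Reduction to an overlap integral

The outputs are equivalent to $-\ln Y_j=\theta+Z_j$, where $\theta=-\ln p$ ranges over an interval $[\theta_0,\theta_0+L]$. Take as reference the output law produced by a uniform $\theta$ on $[\theta_0-1,\theta_0+L]$. Retaining only the part of this mixture in $[\theta-1,\theta]$ gives

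$$I(c;Y)\le\ln(1+L)+\langle\iota(Z_1,\dots,Z_N)\rangle,\qquad\iota(z)=-\ln\int_0^1\prod_{j=1}^N\frac{g_j(z_j+u)}{g_j(z_j)}\,du. \tag{S8}$$

### S2.2 A maximal inequality

For $S\subseteq\{1,\dots,N\}$ put $g_S(z)=\prod_{j\in S}g_j(z_j)$, and define $b_S$ likewise. Let

$$\Xi_S(z)=\sup_{0<r\le1}\frac{r\,b_S(z)}{\int_0^rg_S(z+u\mathbf 1)\,du},\qquad\Xi_k=\max_{|S|=N-k}\Xi_S,$$

where $\mathbf 1=(1,\dots,1)$. In particular $\Xi_N=1$.

We use the Hardy–Littlewood covering argument. Fix a nonempty $S$ and a line in $\mathbb R^S$ parallel to $\mathbf 1$. Each point of the line with $\Xi_S>\lambda$ is the left endpoint of an interval $E$ such that

$$\lambda\int_Eg_S<e^{|S|}\int_Eb_S.$$

The inequality is strict, so $E$ can be enlarged to an open interval containing the point. Any compact set of such points has a finite cover by these intervals in which no point is covered more than twice. Sum over the cover, exhaust by compact sets, and integrate over all parallel lines. The result is

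$$\Pr(\Xi_S>\lambda)\le2e^{|S|}/\lambda.$$

A union bound gives $\Pr(\Xi_k>\lambda)\le2(eN)^{N-k}/\lambda$. Integrating this tail, we find

$$\langle(\ln\Xi_k)_+\rangle\le\ln(2e)+(N-k)\ln(eN). \tag{S9}$$

### S2.3 The exponent $1-2^{-N}$

Fix $z$ and put $\gamma_j=\ln[g_j(z_j)/b_j(z_j)]$. Relabel the clocks so that $\gamma_1\ge\dots\ge\gamma_N$, which does not change any $\Xi_k$. Taking $r=1$ in the definition of $\Xi_0$ gives

$$\iota\le\ln\Xi_0+\sum_{j=1}^N\gamma_j. \tag{S10}$$

For $1\le k\le N$ let $r_k=e^{\gamma_k}/(2N\kappa)$, which is at most one by Eq. (S7). If $0\le u\le r_k$ and $j\le k$, then Eq. (S6) gives

$$\frac{g_j(z_j+u)}{g_j(z_j)}\ge1-\frac1{2N}.$$

The product of these $k$ ratios is at least $1/2$. Restrict the integral in Eq. (S8) to $[0,r_k]$, and bound the remaining factors using $\Xi_k$. This yields

$$\iota\le\ln\Xi_k+\ln(4N\kappa)-\gamma_k+\sum_{j>k}\gamma_j. \tag{S11}$$

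Now average these inequalities, giving Eq. (S10) weight $\omega_0=2^{-N}$ and Eq. (S11) weight $\omega_k=2^{k-1-N}$. The weights sum to one and satisfy $\sum_{k<j}\omega_k=\omega_j$ for $j\ge1$. Every $\gamma_j$ therefore cancels:

$$\iota\le(1-2^{-N})\ln(4N\kappa)+\sum_{k=0}^N\omega_k\ln\Xi_k.$$

Also $\sum_k\omega_k(N-k)=\sum_{j\ge1}\omega_j\le1$. Equations (S8) and (S9) give

$$I(c;Y)\le(1-2^{-N})\ln m+2\ln N+\ln(1+L)+\ln(2800e^2).$$

Since $2800e^2<2^{15}$, this proves Eq. (4).

## S3. The vernier construction

In this section $1\le n\le\infty$. The occupancy has autocovariance $p(1-p)e^{-(k_+c+k_-)|t|}$, so

$$\langle X_j\mid c\rangle=p,\qquad\mathrm{Var}(X_j\mid c)\le1/n. \tag{S12}$$

We take $p$ uniform on $[p_{\min},p_{\max}]$.

### S3.1 Ring clocks

A ring with real parameter $K\ge1$ starts in state 1 and traverses states $1,\dots,m$, leaving each at rate $mK$. On leaving state $m$ it stops with probability $1/K$ and otherwise returns to state 1. The case $K=1$ is the Erlang clock.

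The number of laps $\Lambda$ is geometric with mean $K$, and

$$\tau=\Lambda\Gamma/K.$$

Given $\Lambda$, the variable $\Gamma$ is gamma distributed with mean one and shape $m\Lambda$. Since $\Pr(\Lambda=l)\le1/K$, splitting the sum at $l=K$ gives $\langle\Lambda^{-1/2}\rangle\le3K^{-1/2}$. Hence

$$\langle|\Gamma-1|\rangle\le\frac3{\sqrt{mK}},\qquad\langle\Lambda|\Gamma-1|\rangle\le\sqrt{\frac Km}. \tag{S13}$$

Give receptor $j$ a ring with parameter $K_j$. If $\Lambda_j$ is known, we can form

$$\hat p_j=\min\{1,Y_j\Lambda_j/K_j\}=\min\{1,X_j/\Gamma_j\}.$$

Treating $\Gamma_j\ge1/2$ and $\Gamma_j<1/2$ separately shows that $|\hat p_j-p|\le2|X_j-p|+2|\Gamma_j-1|$. Thus

$$\langle|\hat p_j-p|\rangle\le\frac2{\sqrt n}+\frac6{\sqrt{mK_j}}. \tag{S14}$$

The lap numbers $\boldsymbol\Lambda=(\Lambda_1,\dots,\Lambda_N)$ are not observed. However, $I(p;Y)\ge I(p;Y,\boldsymbol\Lambda)-H(\boldsymbol\Lambda\mid Y)$, and therefore

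$$I(p;Y)\ge\ln\frac{p_{\max}-p_{\min}}{2e\,\langle|\hat p_N-p|\rangle}-H(\boldsymbol\Lambda\mid Y). \tag{S15}$$

### S3.2 Choice of the rings

Let $M=\min\{\sqrt n,m^{1-2^{-N}}\}$, and define $\mu\in[1,m]$ by $\mu^{1-2^{-N}}=M$. Choose

$$K_j=\max\left\{1,\;4^{j-N}\mu^{1-2^{1-j}}\right\}.$$

This sequence is nondecreasing, with $K_1=1$ and $mK_N\ge M^2$. By Eq. (S14),

$$\langle|\hat p_N-p|\rangle\le8/M. \tag{S16}$$

Whenever $K_j>1$, direct substitution gives

$$\frac{K_j^2}{mK_{j-1}}\le4^{j-N+1},\qquad\frac{K_j}{\sqrt n}\le4^{j-N}. \tag{S17}$$

### S3.3 The entropy of the lap numbers

If $K_j=1$, then $\Lambda_j=1$ is deterministic. Suppose $K_j>1$, so that $j\ge2$. Let $\chi_j$ be the indicator of $X_j<p_{\min}/2$. By Eq. (S12), $\langle\chi_j\rangle\le A/\sqrt n$.

When $\chi_j=0$, define

$$\hat\Lambda_j=\frac{K_j\hat p_{j-1}}{Y_j}=\Lambda_j\frac{\hat p_{j-1}\Gamma_j}{X_j},$$

and let $\Delta_j$ be $\Lambda_j$ minus the integer nearest to $\hat\Lambda_j$. Rounding at most doubles the distance to any integer, so

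$$|\Delta_j|\le\frac{4\Lambda_j}{p_{\min}}\left(|\Gamma_j-1|+|\hat p_{j-1}-p|+|X_j-p|\right).$$

When $\chi_j=1$, set $\Delta_j=\Lambda_j$.

The variable $\Lambda_j$ is independent of $(p,X_j,\hat p_{j-1})$. Equations (S12)–(S14) and (S17), together with $K_{j-1}\le K_j$, give

$$\langle\chi_j\rangle+\langle|\Delta_j|\rangle\le A\left(\frac{K_j}{\sqrt{mK_{j-1}}}+\frac{K_j}{\sqrt n}\right)\le A\,2^{j-N}.$$

By construction, $\Lambda_j$ is a function of $Y$, $\Lambda_{j-1}$, $\chi_j$ and $\Delta_j$. The chain rule and the entropy bound for integer variables yield

$$H(\boldsymbol\Lambda\mid Y)\le\sum_{j:\,K_j>1}\left[H(\chi_j)+H(\Delta_j)\right]\le A\sum_{j\le N}2^{(j-N)/2}\le A.$$

With Eqs. (S15) and (S16), this gives $I(p;Y)\ge\ln M-A$, which is the lower bound in Eq. (3).

## S4. Finite integration time and the Erlang benchmark

### S4.1 Completion of the proof of Theorem 1

Let $1\le n<\infty$. The law of $X_j$ has atoms at 0 and 1 and a density between them.

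To bound the density, let $\Pi_1,\Pi_2$ be independent Poisson variables with means $k_-x$ and $k_+c(T-x)$. Summing over the number of switches gives the classical occupation-time formula [17]. For a bound start, the density of $T_B$ at $x\in(0,T)$ is

$$k_+c\,\Pr(\Pi_1=\Pi_2+1)+k_-\Pr(\Pi_1=\Pi_2).$$

For an unbound start it is $k_+c\,\Pr(\Pi_1=\Pi_2)+k_-\Pr(\Pi_2=\Pi_1+1)$. One of the two Poisson means is at least $n/A$, and a Poisson law of mean $\lambda$ has no atom larger than $\lambda^{-1/2}$. The density of $X_j$ is therefore at most $A\sqrt n$.

Let $\bar p$ be $p$ rounded down to a multiple of $n^{-1/2}$. Take as reference the equal mixture $\nu$ of atoms at 0 and 1 and a Gaussian with mean $\bar p$ and variance $1/n$. The density bound and Eq. (S12) give

$$D(P_{X_j|c}\|\nu)\le A+\tfrac n2\left\langle(X_j-\bar p)^2\mid c\right\rangle\le A. \tag{S18}$$

The $X_j$ are independent given $c$, so data processing yields

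$$I(c;Y)\le H(\bar p)+\sum_jI(c;X_j\mid\bar p)\le\tfrac12\ln n+AN. \tag{S19}$$

For the clock-limited bound we reveal the receptor noise. Let $\xi_j=X_j/p$ when $0<X_j<1$. Otherwise let $\xi_j$ be one of two special symbols, recording whether $X_j=0$ or $X_j=1$. The computation in Eq. (S18), with the Gaussian centered at one, gives $I(c;\xi_j)\le A$. Hence $I(c;\xi)\le AN$.

Condition on $\xi=(\xi_1,\dots,\xi_N)$. The clocks remain independent of $c$. Each ordinary readout is equivalent to $p/\tau_j$, and each readout with a special symbol is independent noise. Therefore

$$I(c;Y)\le I(c;\xi)+I(c;Y\mid\xi)\le AN+C_N\big|_{T=\infty}, \tag{S20}$$

where the last capacity is for the same clocks. Equations (4), (S19) and (S20) prove the upper bound in Eq. (3).

### S4.2 Proof of Theorem 3

Conditioned on its path, an acyclic clock is a sum of at most $m$ independent exponential variables. For reversible clocks we use Miclo's theorem [18]. It states that the absorption time of a chain that is irreducible and reversible on its $m$ transient states is, for any initial law, a mixture of sums of at most $m$ independent exponential variables.

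In either case $\tau$ has the law of $\sum_{i=1}^ma_iE_i$. Here the $E_i$ are independent unit exponentials, and $(a_i)$ is an independent, nonnegative, nonzero random vector. The sum $\sum_iE_i$ is independent of the proportions $E_i/\sum_lE_l$. Thus $\tau$ has the law of an Erlang clock multiplied by an independent positive variable. Each readout can be simulated from an Erlang readout without knowing $c$, so $C_N\le C_N^{\rm Erl}$.

The lower bound in Eq. (7) is Sec. S3 applied to a single receptor, for which $K_1=1$.

For the upper bound, first let $T=\infty$. With Erlang clocks, $\sum_j1/Y_j=p^{-1}\sum_j\tau_j$ is a sufficient statistic, and $\sum_j\tau_j$ is an Erlang variable with $Nm$ steps. Equation (4) for one clock bounds the information by $\frac12\ln(Nm)+A$. Equations (S19) and (S20) then give Eq. (7) for finite $T$.

## S5. Identical clocks: proof of Theorem 4

Throughout this section $T=\infty$.

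### S5.1 Two receptors: upper bound

Put $x_j=\ln[g(Z_j)/b(Z_j)]-\frac13\ln m$, without reordering the clocks. These variables are independent and identically distributed. They are integrable, because Eq. (S7) bounds them above and $\langle b(Z)/g(Z)\rangle=1$. Equation (S10) and Eq. (S11) with $k=2$ give

$$\iota\le\tfrac23\ln m+\min\{x_1+x_2,\,-\min(x_1,x_2)\}+(\ln\Xi_0)_++A.$$

Checking each pattern of signs shows that

$$\min\{x_1+x_2,\,-\min(x_1,x_2)\}\le-\operatorname{sgn}(x_1)\operatorname{sgn}(x_2)\min(|x_1|,|x_2|).$$

The mean of the right-hand side is

$$-\int_0^\infty\left\langle\operatorname{sgn}(x_1)\,\mathbf 1_{|x_1|>u}\right\rangle^2du\le0.$$

Equations (S8) and (S9) now give $I(c;Y)\le\frac23\ln m+A$.

### S5.2 Two receptors: lower bound

Use two rings with $K=m^{1/3}$, so that $\sqrt{mK}=K^2=m^{2/3}$. By Eqs. (S14) and (S15), it suffices to show that $H(\Lambda_1,\Lambda_2\mid Y)\le A$. Consider the three integers

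$$q=\left\lfloor K^2\ln(\Lambda_1/\Lambda_2)\right\rfloor,\qquad v=\left\lceil(\Lambda_1+\Lambda_2)/K\right\rceil,\qquad d=\gcd(\Lambda_1,\Lambda_2).$$

Each has bounded entropy given $Y$.

- We observe $\ln(Y_2/Y_1)=\ln(\Lambda_1/\Lambda_2)+\ln(\Gamma_1/\Gamma_2)$. For a gamma variable with mean one and shape $\alpha\ge1$, the standard digamma and trigamma bounds give $\langle\ln^2\Gamma\rangle\le1/\alpha+2/\alpha^2\le3/\alpha$. Thus $\langle|\ln\Gamma_j|\rangle\le A/K^2$, and $H(q\mid Y)\le A$.
- The mean of $v$ is at most three.
- The geometric probabilities are nonincreasing, so $l$ divides $\Lambda_j$ with probability at most $1/l$. Hence $\Pr(d=l)\le l^{-2}$, and $H(d)\le A$.

Distinct fractions with numerator and denominator in $[1,vK]$ have logarithms at least $(vK)^{-2}$ apart. Given $q$ and $v$, at most $v^2+1$ ratios $\Lambda_1/\Lambda_2$ remain possible. The ratio and $d$ determine both lap numbers. The remaining entropy is at most $\langle\ln(v^2+1)\rangle\le A$, as required.

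### S5.3 Fisher information: upper bound

Fix $s>0$ and let $\beta=512m^2\zeta(s)/s^3$. By Eq. (S5), $|\psi_s''|\le\beta$ on $[2s,\infty)$, and $u=-\psi_s'(3s)/\beta$ satisfies $|u|\le s$. Positivity and Taylor's formula give

$$0\le\psi_s(3s+u)\le\psi_s(3s)-\frac{\psi_s'(3s)^2}{2\beta}.$$

With $t=3s$ this reads

$$\frac{[tf'(t)-3f(t)]^2}{f(t)}\le9216\,e^3m^2\,\frac{\zeta(s)}{s}.$$

The score $\sigma=1+\tau f'(\tau)/f(\tau)$ has mean zero. The left-hand side therefore integrates over $t$ to $\langle(\sigma-4)^2\rangle=\mathcal I_\tau+16$. On the right, Fubini's theorem gives

$$\int_0^\infty\zeta(s)\frac{ds}s=\int_1^\infty e^{-x}\frac{dx}x<1.$$

Hence $\mathcal I_\tau$ is at most a universal multiple of $m^2$.

### S5.4 Fisher information: lower bound

For $m\ge20$, take a ring with $K=m/(2\pi^2)$ and put $W=K\tau$. Summing over laps gives

$$\langle e^{-zW}\rangle=\frac1{1+K[(1+z/m)^m-1]}\qquad(\operatorname{Re}z\ge0).$$

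At $z=2\pi il$ with $l$ a fixed integer, $K[(1+z/m)^m-1]\to l^2$ as $m\to\infty$. Evaluating the transform at $l=2$ and its derivative at $l=1$ yields

$$\langle\sin^2(2\pi W)\rangle\to\frac25,\qquad\frac{\langle W\cos(2\pi W)\rangle}{K}\to\frac14.$$

Integration by parts gives $\langle\sigma\sin(2\pi W)\rangle=-2\pi\langle W\cos(2\pi W)\rangle$. By Cauchy–Schwarz,

$$\mathcal I_\tau\ge\frac{4\pi^2\langle W\cos(2\pi W)\rangle^2}{\langle\sin^2(2\pi W)\rangle}=\left(\frac5{32\pi^2}+o(1)\right)m^2.$$

For the finitely many remaining values of $m$, the Erlang clock gives $\mathcal I_\tau=m>0$. The supremum of $\mathcal I_\tau$ is therefore of order $m^2$ for all $m$, and Eq. (8) gives Eq. (9). This completes the proof of Theorem 4.
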